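\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Simultaneous Intervals for Empirical Best Predictors: A Short Proof of Bootstrap Consistency under a Tail Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Simultaneous intervals for mixed parameters in generalized linear mixed models can be calibrated by bootstrapping a max-type statistic. Reluga, Lombard\'ia and Sperlich derived the consistency of this bootstrap from asymptotic expansions and extreme value theory. We give a short proof in which one elementary inequality for products, applied twice, replaces both tools. We assume locally uniform versions of their regularity conditions and a tail bound which is weaker than the normality used tacitly in their argument. For bounded covariates and area sizes, our conditions follow from their assumptions on the likelihood in the Poisson-gamma, Poisson-lognormal and logit models. A counterexample shows that the theorem is false if the tail bound is simply omitted.
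\end{abstract}

\section{Introduction}

Generalized linear mixed models (GLMM) are a standard device for predicting counts and proportions in small areas. A comparison of areas calls for intervals that cover all area parameters at once. \citet{RLS}, henceforth RLS, construct such simultaneous confidence intervals (SCI) around the empirical best predictor (EBP) of \citet{Jiang}. Their main theorem (Proposition 3 with Corollary 1) says that the parametric bootstrap estimates the distribution function of the largest studentized prediction error consistently in the supremum norm, so that the SCI attain their nominal level in the limit.

RLS expand each marginal distribution around the normal law, multiply the marginals, pass to a Gumbel limit and invoke P\'olya's theorem. Two of these steps need more than their listed assumptions. The first display of their Appendix A.3 takes the standardized error of the best predictor to be conditionally standard normal, which it is not in their three examples. Their product formula (23) treats the studentized errors and their negatives as independent.

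We prove the theorem without expansions or limit laws. Once the parameter inside the statistic is fixed at its true value, the statistic is a maximum of $D$ independent variables. H\"older's inequality then shows that its distribution function is Lipschitz, both in its argument and in the parameter generating the data, with a constant of order $D^{1/m}$. Here $m$ is the number of available moments. For large $m$, any polynomial rate of estimation beats this constant.

The hypotheses deserve a plain statement. Read literally, with an arbitrary mixed parameter and only the listed assumptions, the theorem of RLS is false (Proposition \ref{prop:counter}). We prove its full conclusion under locally uniform versions of their likelihood, moment and smoothness assumptions, and a tail bound in place of their tacit normality (Proposition \ref{prop:main}). For bounded covariates and area sizes, we derive all of these conditions from their likelihood assumptions in a class of models that contains their three examples (Proposition \ref{prop:examples}). We use none of their lemmas. In particular, we prove the rate of the bootstrap estimator.

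Related results rest on normality or on extreme value theory. \citet{CLL} treat a single interval under the normal linear mixed model. \citet{RLSlmm} combine their theorem with the Gaussian approximation of \citet{CCK} to handle maxima. \citet{RS} drop normality, with an extreme value argument that they describe as heuristic. \citet{Wang} obtain the analogous theorem for Gaussian factor models, with the bootstrap rate among the assumptions.

Several ingredients of our proof are known. Bootstrap consistency through uniformity near the true parameter goes back at least to \citet{Beran}. Approximation of a maximum followed by anti-concentration is the scheme of \citet{CCK}, and hazard rates enter the anti-concentration bounds of \citet{CMU}. The derivative in our Lemma \ref{lem} is the simplest case of the formula of \citet{Russo}. For rates obtained from concavity, see \citet{HP}.

Section \ref{sec:model} introduces the model, Section \ref{sec:sci} states the results and Section \ref{sec:conc} concludes. Conditions and proofs are in the Appendix. The proof of the theorem consists of Appendices \ref{app:rate} and \ref{app:main}.

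\section{Best Prediction under Generalized Linear Mixed Models}\label{sec:model}

There are $D$ independent areas with sample sizes $n_d\geqslant1$, and $n=\sum_dn_d\geqslant D$. All limits are taken as $n\to\infty$. Area $d$ has a random effect $u_d$. Given $u_d$, the entries of $y_d=(y_{d1},\dots,y_{dn_d})$ are independent with densities
\begin{equation}\label{eq:glmm}
\exp[\varphi^{-1}\{y_{dj}\gamma_{dj}-b_{dj}(\gamma_{dj})\}+c_{dj}(y_{dj},\varphi)],
\qquad \gamma_{dj}=x_{dj}^\top\beta+\delta u_d .
\end{equation}
The vector $\theta$ collects $\beta$, $\delta>0$ and, if it is unknown, $\varphi>0$. It ranges over a convex set $\Theta\subset\mathbb R^k$ whose interior contains the true value $\theta_0$. We write $p_d(y_d,u_d;\theta)$ for the joint density in area $d$, $P_\theta$ for the law of all areas, and $P=P_{\theta_0}$. Let $\Theta_0$ be a small closed ball centered at $\theta_0$, and $\Theta_1$ the concentric ball of half its radius.

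\subsection{Estimation and prediction}

Let $l$ be the log-likelihood of $y=(y_1,\dots,y_D)$, $R=\nabla l$ the score and $\hat\theta$ the maximum likelihood estimator. For a mixed parameter $\zeta_d(\theta)=\zeta_d(\theta,u_d)$, the best predictor and its mean squared error are
\[
\psi_d(\theta)=\E_\theta\{\zeta_d(\theta)\mid y_d\},\qquad
\sigma_d^2(\theta)=\E_\theta\{\psi_d(\theta)-\zeta_d(\theta)\}^2 .
\]
The EBP is $\psi_d(\hat\theta)$. The quantity $\sigma_d^2$ is the term $g_{1d}$ that RLS use for studentization in their theorem.

\subsection{Examples}\label{sec:examples}

\emph{(a) Normal random effects.} Let $u_d\sim N(0,1)$ in \eqref{eq:glmm}, with $\varphi$ known or the responses normal. Suppose that $b_{dj}$ and each of its derivatives is bounded in modulus by $Ce^{C|\gamma|}$, where $C$ may depend on the order. Suppose also that $\zeta_d$ is twice continuously differentiable and, with primes denoting derivatives in $u$,
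\[
\zeta_d'>0,\qquad |\zeta_d|+\|\nabla_\theta\zeta_d\|+\zeta_d'+1/\zeta_d'+|\zeta_d''|\leqslant Ce^{C|u|}.
\]
The bounds are uniform in $d$, $j$ and $\theta\in\Theta_0$. For bounded covariates and bounded size variables $\nu_d$ and $m_{dj}$, this class contains two of the models of RLS. In the Poisson-lognormal model, $b_{d1}(\gamma)=\nu_de^\gamma$ and $\zeta_d=\exp(x_d^\top\beta+\delta u_d)$. In the unit-level logit model, $b_{dj}(\gamma)=m_{dj}\log(1+e^\gamma)$ and $\zeta_d$ is the population average of the success probabilities in area $d$.

\medskip\noindent
\emph{(b) Poisson-gamma model.} Here $n_d=1$, and $\delta$ enters through the law of the random effect, $e^{u_d}\sim\mathrm{Gamma}(\delta,\delta)$. Given $u_d$, the count $y_d$ is Poisson with mean $\zeta_d=\lambda_de^{u_d}$, where $\lambda_d=\exp(x_d^\top\beta)$. Given $y_d$, the variable $\zeta_d$ is gamma with shape $y_d+\delta$ and rate $1+\delta/\lambda_d$. Hence
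\begin{equation}\label{eq:pg}
\psi_d=\frac{\lambda_d(y_d+\delta)}{\lambda_d+\delta},\qquad \sigma_d^2=\frac{\lambda_d^2}{\lambda_d+\delta}.
\end{equation}

\section{Simultaneous Intervals and Their Consistency}\label{sec:sci}

Define
\[
Z_d(s,t)=\frac{\psi_d(t)-\zeta_d(s)}{\sigma_d(t)},\qquad
S(\theta)=\max_{d\leqslant D}|Z_d(\theta,\hat\theta)|,\qquad
\T(w;\theta)=P_\theta\{S(\theta)\leqslant w\}.
\]
The max-type statistic of RLS is $S_0=S(\theta_0)$, with distribution function $\T_D=\T(\cdot\,;\theta_0)$. The parametric bootstrap draws new effects and responses from $P_{\hat\theta}$ and refits the model, so its distribution function is $\T_D^*=\T(\cdot\,;\hat\theta)$. For $\alpha\in(0,1)$, the bootstrap SCI are
\[
\mathcal I_d=\bigl[\psi_d(\hat\theta)\pm\hat q\,\sigma_d(\hat\theta)\bigr],\qquad
\hat q=\inf\{w:\T^*_D(w)\geqslant1-\alpha\}.
\]
We compare $S(\theta)$ with a statistic that involves no estimation,
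\[
M=\max_{d\leqslant D}|Z_d|,\qquad Z_d=Z_d(\theta_0,\theta_0).
\]
Each $Z_d$ is a fixed function of $(y_d,u_d)$. The $Z_d$ are therefore independent under every $P_\theta$.

Conditions 1--3 in Appendix \ref{app:cond} concern the likelihood, moments of some order $m>4$, and smoothness in $\theta$. Condition 4 is the tail bound: beyond a threshold that $M$ exceeds with probability tending to one, the density of $|Z_d|$ is at most a constant times $P(|Z_d|>w)^{1-1/m}$. Our first result covers the original and the bootstrap estimator together.

\begin{proposition}\label{prop:rate}
Under Condition 1, for every $c\in(0,1/2)$,
\begin{equation}\label{eq:rate}
\pi_n:=\sup_{\theta\in\Theta_1}P_\theta(\|\hat\theta-\theta\|>n^{-c})\to0 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:main}
Under Conditions 1--4,
\[
\sup_{w\in\mathbb R}|\T_D(w)-\T^*_D(w)|=o_P(1).
\]
\end{proposition}

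\begin{corollary}\label{cor}
Under Conditions 1--4, $P\{\zeta_d(\theta_0)\in\mathcal I_d\text{ for all }d\leqslant D\}\to1-\alpha$.
\end{corollary}

In the examples, no condition on tails or on uniformity has to be assumed.

\begin{proposition}\label{prop:examples}
Consider model (a) or (b) of Section \ref{sec:examples} with bounded covariates and bounded $n_d$. Suppose, as in Assumptions 2 and 5 of RLS, that $l$ is concave with maximizer $\hat\theta$, and that the smallest eigenvalue of $-n^{-1}\E\nabla R(\theta_0)$ has a positive lower limit. Then Conditions 1--4 hold for every $m$, provided that $\Theta_0$ is small enough. In particular, Proposition \ref{prop:main} and Corollary \ref{cor} apply.
\end{proposition}

For general mixed parameters, even smooth and bounded ones, Condition 4 cannot be deleted.

\begin{proposition}\label{prop:counter}
Let $y_d=\beta+\delta u_d+e_d$ with independent standard normal $u_d$ and $e_d$, and let $\zeta_d=\sin u_d$. Put $\tau=1+\delta^2$, and let the natural parameter $\theta=(\beta/\tau,1/\tau)$ range over a small closed ball around $\theta_0=(0,1/2)$. Then Assumptions 1--5 of RLS and Conditions 1--3 hold, but $\sup_w|\T_D(w)-\T_D^*(w)|$ does not tend to zero in probability. For each $\alpha<1/2$, the coverage of the SCI tends to one.
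\end{proposition}

\begin{remark}
The proof of Proposition \ref{prop:main} uses Condition 1 only through \eqref{eq:rate}. It thus applies, without concavity, to any estimator that satisfies \eqref{eq:rate} for some $c>2/m$. The constant $K$ in Conditions 2--4 may also grow with $n$, as it may have to when area sizes grow, as long as $KD^{1/m}n^{-c/2}\to0$.
\end{remark}

\begin{remark}
Inverting the SCI gives the max-type test of RLS for the vector $(\zeta_1,\dots,\zeta_D)$, whose asymptotic level is $\alpha$ by Corollary \ref{cor}. Their Corollary 2 is formulated for arbitrary linear combinations of areas. These need not be independent, and we make no claim about them.
\end{remark}

\section{Conclusions}\label{sec:conc}

Under Conditions 1--4, the bootstrap SCI are valid because the law of a maximum of independent errors reacts only weakly to small changes of the threshold and of the parameter. The shape of this law plays no role, and it need not converge after any normalization. The argument therefore covers count and binary models with bounded area sizes, where prediction errors remain non-normal. Its extension to correlated areas would require a substitute for Lemma \ref{lem}.

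\appendix
\section{Appendix}

\subsection{Regularity conditions}\label{app:cond}

There are constants $m>4$, $\kappa>0$ and $K<\infty$ such that the following hold for all large $n$, all $d\leqslant D$ and all $\theta,t\in\Theta_0$.
\begin{enumerate}
\item $l$ is concave on $\Theta$ and maximized at $\hat\theta$. It is twice continuously differentiable on $\Theta_0$, and its derivatives may be interchanged with $\E_\theta$. Moreover,
\[
\E_\theta R(\theta)=0,\qquad -\E_\theta\nabla R(t)\succeq\kappa nI,\qquad \operatorname{tr}\operatorname{Var}_\theta R(t)\leqslant Kn .
\]
\item $p_d$ is positive and continuously differentiable in $\theta$, and $\E_\theta\|\nabla_\theta\log p_d\|^m\leqslant K^m$.
\item On $\Theta_0\times\Theta_0$, the function $Z_d(\cdot,\cdot)$ is Lipschitz in each argument with a constant $L_d=L_d(y_d,u_d)$ such that $\E_\theta L_d^m\leqslant K^m$.
\item There is $w_0\geqslant0$ with $P(M\leqslant w_0)\to0$ such that each $H_d(w)=P(|Z_d|>w)$ is absolutely continuous on $[w_0,\infty)$, with $|H_d'|\leqslant KH_d^{1-1/m}$ almost everywhere there.
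\end{enumerate}

Condition 1 makes Assumptions 2, 4 and 5 of RLS uniform near $\theta_0$ and records the usual order of the score variance. Condition 2 corresponds to their Assumption 3 on moments, because in \eqref{eq:glmm} the $(\beta,\delta)$-gradient of $\log p_d$ is $\varphi^{-1}\sum_j\{y_{dj}-\E_\theta(y_{dj}\mid u_d)\}(x_{dj}^\top,u_d)^\top$. Condition 3 quantifies what they assume in the course of their proof, namely that $\psi_d$ and $g_{1d}$ are smooth in $\theta$ and that $g_{1d}$ is of order one. We need one derivative where they use two, but we ask it of $\zeta_d$ as well.

Condition 4 involves only the marginal laws at the true parameter. If $Z_d$ is standard normal, as in the proof of RLS, it holds with $w_0=0$ and every $m$. Indeed, H\"older's inequality then gives
\[
|H_d'(w)|=\E\bigl(|Z_d|\one\{|Z_d|>w\}\bigr)\leqslant(\E|Z_d|^m)^{1/m}H_d(w)^{1-1/m}.
\]

\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}

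Fix $\theta\in\Theta_1$ and put $h=\kappa n^{-c}/(6\sqrt k)$. By Condition 1, $Q(t)=n^{-1}\E_\theta\{l(t)-l(\theta)\}$ satisfies $Q(t)\leqslant-\kappa\|t-\theta\|^2/2$ on $\Theta_0$. For each of the $2k$ signed coordinate vectors $e$, let $t_e$ maximize $Q(t)+he^\top(t-\theta)$ over $\Theta_0$. The maximum is nonnegative, so $\|t_e-\theta\|\leqslant2h/\kappa$. For large $n$ the point $t_e$ is therefore interior, and $\E_\theta R(t_e)=-nhe$.

Write $R(t_e)=-nh(e+\xi_e)$. By Chebyshev's inequality, $\|\xi_e\|\leqslant1/(2\sqrt k)$ for all $e$, except on an event of probability at most $8k^2K/(nh^2)$. This bound is free of $\theta$ and tends to zero. Concavity gives $R(t_e)^\top(\hat\theta-t_e)\geqslant l(\hat\theta)-l(t_e)\geqslant0$. Choose $e$ with $e^\top(\hat\theta-\theta)\geqslant\|\hat\theta-\theta\|/\sqrt k$. Outside the exceptional event,
\[
\frac{\|\hat\theta-\theta\|}{2\sqrt k}\leqslant(e+\xi_e)^\top(\hat\theta-\theta)\leqslant(e+\xi_e)^\top(t_e-\theta)\leqslant\frac{3h}{\kappa},
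\]
that is, $\|\hat\theta-\theta\|\leqslant n^{-c}$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:main} and Corollary \ref{cor}}\label{app:main}

\begin{lemma}\label{lem}
Let $a_1,\dots,a_D$ be absolutely continuous functions from an interval to $[0,1]$, with $|a_d'|\leqslant Aa_d^{1-1/m}$ almost everywhere. Then $\prod_d(1-a_d)$ is Lipschitz with constant $AD^{1/m}$.
\end{lemma}

\begin{proof}
Put $v_d=a_d\prod_{i\ne d}(1-a_i)$. For independent events with probabilities $a_1,\dots,a_D$, this is the probability that only the $d$th occurs, so $\sum_dv_d\leqslant1$. By H\"older's inequality, the derivative of the product is bounded in modulus by
\[
A\sum_da_d^{1-1/m}\prod_{i\ne d}(1-a_i)\leqslant A\sum_dv_d^{1-1/m}\leqslant AD^{1/m}.\qedhere
\]
\end{proof}

Choose $c\in(2/m,1/2)$ and set
\[
r=n^{-c},\qquad\varepsilon=\sqrt r,\qquad\eta=KD^{1/m}\varepsilon,\qquad F(w)=P(M\leqslant w).
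\]
Since $D\leqslant n$, we have $\eta\to0$. Let $n$ be large and fix $\theta$ with $\|\theta-\theta_0\|\leqslant r$.

\medskip\noindent
\emph{Step 1: removing the estimator.} If $\|\hat\theta-\theta\|\leqslant r$, Condition 3 gives $|S(\theta)-M|\leqslant3r\max_dL_d$. By \eqref{eq:rate} and Markov's inequality,
\[
P_\theta\{|S(\theta)-M|>\varepsilon\}\leqslant\pi_n+D(3K\varepsilon)^m=\pi_n+(3\eta)^m .
\]

\noindent
\emph{Step 2: moving the parameter.} Fix $w$. For $0\leqslant s\leqslant1$, let $\theta_s=\theta_0+s(\theta-\theta_0)$ and $a_d(s)=P_{\theta_s}(|Z_d|>w)$. By Condition 2 and Fubini's theorem, $a_d$ is absolutely continuous. By H\"older's inequality, almost everywhere,
\[
|a_d'(s)|=\bigl|\E_{\theta_s}\bigl[\one\{|Z_d|>w\}(\theta-\theta_0)^\top\nabla_\theta\log p_d\bigr]\bigr|\leqslant Kr\,a_d(s)^{1-1/m}.
\]
As $P_{\theta_s}(M\leqslant w)=\prod_d\{1-a_d(s)\}$, Lemma \ref{lem} yields $|P_\theta(M\leqslant w)-F(w)|\leqslant KrD^{1/m}\leqslant\eta$.

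\medskip\noindent
\emph{Step 3: moving the threshold.} By Condition 4 and Lemma \ref{lem}, $F=\prod_d(1-H_d)$ is Lipschitz on $[w_0,\infty)$ with constant $KD^{1/m}$. Hence $F(w+\varepsilon)-F(w)\leqslant\eta+F(w_0)$ for all real $w$.

\medskip
By Step 1, $\T(w;\theta)$ lies between $P_\theta(M\leqslant w-\varepsilon)$ and $P_\theta(M\leqslant w+\varepsilon)$, up to an error $\pi_n+(3\eta)^m$. Steps 2 and 3 now give
\begin{equation}\label{eq:uniform}
\sup_{\|\theta-\theta_0\|\leqslant r}\ \sup_w|\T(w;\theta)-F(w)|\leqslant\Delta:=\pi_n+(3\eta)^m+2\eta+F(w_0)\to0 .
\end{equation}
Apply this at $\theta_0$ and at $\hat\theta$. With probability at least $1-\pi_n$ we obtain $\sup_w|\T_D(w)-\T_D^*(w)|\leqslant2\Delta$, which proves Proposition \ref{prop:main}.

On the same event, $\hat q$ lies between the nonrandom $(1-\alpha\pm2\Delta)$-quantiles $q_\pm$ of $\T_D$. The coverage $P(S_0\leqslant\hat q)$ thus lies between $\T_D(q_-)-\pi_n$ and $\T_D(q_+)+\pi_n$. No jump of $F$ exceeds $F(w_0)$, so by \eqref{eq:uniform} no jump of $\T_D$ exceeds $3\Delta$. Therefore $\T_D(q_\pm)\to1-\alpha$, which proves Corollary \ref{cor}.\hfill$\square$

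\subsection{Proof of Proposition \ref{prop:examples}}

It suffices to consider integer $m$. We work in one area and drop the index $d$. Constants $C$ may change from line to line, but depend neither on the area nor on parameter values in $\Theta_0$.

\medskip\noindent
\emph{Model (a): moments.} Let $\hat u(t)$ be the mode of $u$ given $y$ under $P_t$, and $U=\sup_{t\in\Theta_0}|\hat u(t)|$. Call a function \emph{moderate} if it is bounded in norm by $C(1+\|y\|)^Ce^{C(|u|+U)}$. By assumption, $\zeta$, $\nabla_\theta\zeta$, $1/\zeta'$, $\zeta''$, $\partial_u\log p$ and the first three $\theta$-derivatives of $\log p$ are moderate. We claim that for moderate $G$:
\begin{itemize}
\item[(i)] $\E_t(G\mid y)$ is moderate;
\item[(ii)] every moment of $G$ under $P_\theta$ is uniformly bounded;
\item[(iii)] if $\nabla_\theta G$ is also moderate, then $\theta\mapsto\E_\theta G(\theta)$ is uniformly Lipschitz.
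\end{itemize}
Since the $b_j$ are convex, the ratio of the conditional density of $u$ to the $N(\hat u(t),1)$ density is log-concave. It is stationary at $\hat u(t)$, and so it does not increase away from that point. Thus, given $y$ and under $P_t$, $|u-\hat u(t)|$ is stochastically smaller than $|N(0,1)|$. This proves (i). It also shows that each exponential moment of $|\hat u(\theta)|\leqslant|u|+|u-\hat u(\theta)|$ is bounded under $P_\theta$.

Next, with $(\beta,\delta,\varphi)$ taken from $t$, the number $\delta\hat u(t)$ solves
\[
A_t(v):=\varphi v/\delta^2+\sum_jb_j'(x_j^\top\beta+v)=\sum_jy_j .
\]
The $b_j'$ are nondecreasing and the $x_j$ bounded. For large $C$ and all $v\geqslant0$ we therefore have $A_t(C+Cv)\geqslant A_\theta(v)$ and $A_t(-C-Cv)\leqslant A_\theta(-v)$. As $A_t$ is strictly increasing, it follows that $U\leqslant C(1+|\hat u(\theta)|)$. The moments of $y_j$ given $u$ are polynomials in $\varphi$ and the derivatives of $b_j$, so (ii) follows. Finally, along any segment, Fubini's theorem writes the increment of $\E_\theta G$ as a line integral of $\E_\theta(\nabla_\theta G+G\nabla_\theta\log p)$. Hence (ii) implies (iii).

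\medskip\noindent
\emph{Model (a): Conditions 1--3.} Condition 2 follows from (ii). Integrals over $u$ may be differentiated in $\theta$, because the convex $b_j$ are bounded below by affine functions and $p$ thus has a Gaussian envelope in $u$. The first three derivatives of the area log-likelihood are then polynomials in conditional moments of the derivatives of $\log p$, and are moderate by (i). This justifies the interchanges in Condition 1 and gives the variance bound. The score has mean zero because $\nabla_\theta\log p$ has. By (ii) and (iii), $n^{-1}\E_\theta\nabla R(t)$ is Lipschitz in $(\theta,t)$, uniformly in $n$. The eigenvalue bound at $\theta_0$ therefore extends to a small ball, and Condition 1 holds.

By (i), $\psi$ and $\nabla_\theta\psi=\E_\theta(\nabla_\theta\zeta\mid y)+\operatorname{Cov}_\theta(\zeta,\nabla_\theta\log p\mid y)$ are moderate. By (ii) and (iii), $\sigma^2$ is bounded and Lipschitz. Let $f(z\mid y)$ be the conditional density of $\zeta$, equal to zero outside the range of $\zeta$, and put
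\[
\rho=\partial_z\log f(z\mid y)\big|_{z=\zeta}=(\partial_u\log p-\zeta''/\zeta')/\zeta' .
\]
This function is moderate. Owing to the Gaussian envelope, $f(z\mid y)$ and $zf(z\mid y)$ vanish at both ends of the range. Integration by parts gives $\E_\theta\{(\psi-\zeta)\rho\}=1$, so $\sigma^2\geqslant1/\E_\theta\rho^2$ is bounded away from zero. Condition 3 thus holds with a moderate $L$.

\medskip\noindent
\emph{Model (a): Condition 4.} Take $\theta=\theta_0$. Integrating $\partial_zf$ from $z$ to either end of the range shows that $f(z\mid y)$ is at most $\E(|\rho|\one\{\zeta>z\}\mid y)$, and also at most $\E(|\rho|\one\{\zeta<z\}\mid y)$. For $w\geqslant w_0\geqslant0$, the density of $|Z|$ therefore satisfies
\begin{equation}\label{eq:hazard}
\begin{split}
|H'(w)|&=\sigma\E\{f(\psi+w\sigma\mid y)+f(\psi-w\sigma\mid y)\}\leqslant\sigma\E\bigl(|\rho|\one\{|Z|>w\}\bigr)\\
&\leqslant\sigma\bigl[\E\bigl(|\rho|^m\one\{|Z|>w_0\}\bigr)\bigr]^{1/m}H(w)^{1-1/m}.
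\end{split}
\end{equation}
By (ii), Condition 4 holds with $w_0=0$.

\medskip\noindent
\emph{Model (b).} The gradient of $\log p$, the first three derivatives of the negative binomial log-likelihood and, by \eqref{eq:pg}, the gradient of $Z(s,t)$ are bounded by $C(1+y+|u|+e^u)$. Each moment of this envelope is uniformly bounded, and Conditions 1--3 follow as above.

For Condition 4, the conditional density $f$ is gamma and $\rho=(y+\delta-1)/\zeta-1-\delta/\lambda$. By \eqref{eq:pg}, we can choose $w_0\geqslant1$ so large that $\psi\geqslant w_0\sigma$ forces $y\geqslant2m$ in every area. For $w\geqslant w_0$, the term $f(\psi-w\sigma\mid y)$ is then zero unless $y\geqslant2m$, in which case $f$ vanishes at the origin. So \eqref{eq:hazard} remains valid. On $\{|Z|>w_0\}$, either $\zeta>\sigma$ or $y\geqslant2m$. The Poisson factorial moments give $P(y\geqslant2m\mid\zeta)\leqslant\zeta^{2m}$, whence
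\[
\E\bigl(\zeta^{-2m}\one\{|Z|>w_0\}\bigr)\leqslant\sigma^{-2m}+1 .
\]
By the Cauchy--Schwarz inequality, the last expectation in \eqref{eq:hazard} is bounded. Finally, $H(w_0)\geqslant P(y=0,\ \zeta>\psi+w_0\sigma)$ is bounded away from zero, because $\lambda$ stays in a compact subset of $(0,\infty)$. Since $D=n\to\infty$, we get $P(M\leqslant w_0)\to0$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:counter}}

The $y_d$ form an i.i.d.\ $N(\beta,\tau)$ sample. In the natural parameter, $l$ is explicit and strictly concave, and its Hessian is nonrandom and proportional to $D$. Uniformly over $\theta\in\Theta_1$, with probability tending to one, $\hat\theta$ is interior and $\hat\tau$ equals the sample variance, whose law is $\tau\chi^2_{D-1}/D$. Given $y_d$, the effect $u_d$ is normal with mean $\mu_d=\delta(y_d-\beta)/\tau$ and variance $1/\tau$. Consequently
\[
\psi_d=e^{-1/(2\tau)}\sin\mu_d,\qquad
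\sigma_d^2=\sigma^2(\tau)=\tfrac12(1-e^{-1/\tau})(1+e^{1/\tau-2}).
\]
The assumptions of RLS and Conditions 1--3 follow directly from these facts.

Put $\bar s(\tau)=(1+e^{-1/(2\tau)})/\sigma(\tau)$. The numerator has a positive derivative and the denominator a negative one, so $\bar s'>0$. We always have $S(\theta)\leqslant\bar s(\hat\tau)$. An area would attain this bound if $(y_d,u_d)$ were equal to $(\hat\beta-\pi\hat\tau/(2\hat\delta),\,\pi/2)$, a point that lies in a fixed square.

Cover this square by $O(D^{2/3})$ cells of side $D^{-1/3}$. Each cell has probability at least $D^{-2/3}/C$, uniformly in $\theta$. So with probability at least $1-O(D^{2/3})\exp(-D^{1/3}/C)$, every cell contains some $(y_d,u_d)$. Both sines are stationary at the point above, and on this event $S(\theta)=\bar s(\hat\tau)-O(D^{-2/3})$. With $a(\tau)=\sqrt2\,\tau\bar s'(\tau)$, the delta method gives
\[
\T\bigl(\bar s(\tau)+xa(\tau)D^{-1/2};\theta\bigr)\to\Phi(x)\qquad\text{uniformly in }x\in\mathbb R\text{ and }\theta\in\Theta_1 ,
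\]
where $\Phi$ is the standard normal distribution function. Hence $\T_D^*(\bar s(\hat\tau))\to1/2$ in probability, whereas $\T_D(\bar s(\hat\tau))$ converges in law to the uniform distribution on $(0,1)$. This proves the inconsistency. If $\alpha<1/2$, the first limit also shows that $\hat q>\bar s(\hat\tau)\geqslant S_0$ with probability tending to one.\hfill$\square$

\end{document}
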